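# A Sharp Threshold for Finite-Sample Tests of Cluster-Average Spillovers in Randomized Saturation Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a randomized saturation design, restrictions on every unit's spillover effect can be tested in finite samples. This paper finds the cost of extending that guarantee to the null that no cluster has a positive average spillover, with real-valued outcomes otherwise unrestricted. The cost depends on a design quantity $\nu$: the number of clusters in an arm times the smallest probability of observing an untreated potential outcome in such a cluster, minimized over the two arms. Suppose that there is no interference across clusters, that this probability is common to all clusters, that both arms hold a nonvanishing share of the $K$ clusters, and that $\nu\to\infty$. Consider alternatives with outcome range at most $R$ and standard error at most $\sigma$. The smallest average effect that a possibly randomized test of level $\alpha<1/2$ can detect uniformly with power $\beta\ge1/2$ is asymptotic to

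$$\max_{\alpha\le u\le\beta}\Big\{\frac R\nu\log\frac u\alpha+\sigma\big(\Phi^{-1}(\beta)-\Phi^{-1}(u)\big)\Big\}.$$

This matches the conventional minimum detectable effect if and only if $R/(\nu\sigma)$ is asymptotically at most an explicit constant, about $0.485$ at the 5% level. Under homogeneous partial interference with fixed saturations, the extension is asymptotically free. If outcomes may depend on which peers are treated, a comparison of saturations $0$ and $1/2$ loses the root-$K$ rate at cluster sizes above about $\frac12\log_2K$, and all nontrivial power above about $\log_2K$.

## 1 Introduction

Saturation experiments measure spillovers by varying the treated share across clusters and comparing the units left untreated (Hudgens and Halloran, 2008; Baird et al., 2018). Liu, Shaikh and Zhong (2026), hereafter LSZ, give two kinds of guarantee for this comparison. When the null restricts each unit's spillover effect, their conditional randomization test is valid in finite samples for arbitrary real outcomes. When it restricts only the population average, their studentized test is valid asymptotically under moment conditions.

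Two observations frame the question of how far the first guarantee can be extended. It cannot usefully reach the population average, because one unobserved potential outcome can cancel any effect seen in the data. This argument loses much of its force for the intermediate null that no *cluster* has a positive average spillover. That null allows peers' treatment to redistribute outcomes among the untreated members of a cluster, provided they gain nothing on average. To mimic a positive effect, each cluster then needs an extreme outcome of its own, and randomization is unlikely to hide all of them.

This paper determines the asymptotic minimum detectable effect of finite-sample valid tests of the cluster-average null, including its constant. The answer depends on the index $\lambda=R/(\nu\sigma)$. Until $\lambda$ reaches $\alpha/\varphi(\Phi^{-1}(\alpha))$, where $\varphi$ is the normal density, hidden outcomes cost nothing to first order. Past that point every valid test loses power. For large $\lambda$ the minimum detectable effect is $R\log(\beta/\alpha)/\nu$ and no longer involves the standard error. A studentized difference in means attains the bound when its critical value is adjusted for the observed range, with auxiliary randomization in some cases.

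The results add to three lines of work. First, finite-sample randomization tests for unrestricted outcomes address unit-level equalities (Athey, Eckles and Imbens, 2018; Basse, Feller and Toulis, 2019), unit-level bounds, and quantiles of unit-level effects (Caughey et al., 2023; LSZ). We allow every unit to be affected and restrict only cluster averages. Our test borrows from Caughey et al. the idea of testing, for each $m$, that a bound fails at most $m$ times. Here the design determines the level at which each of these hypotheses is tested.

Second, finite-sample methods for average effects use known bounds on the outcomes. Examples are Tchetgen Tchetgen and VanderWeele (2012) and Rigdon and Hudgens (2015) under interference, and Sandoval et al. (2026) and Sudijono, Dobriban and Tchetgen Tchetgen (2026) without it. Romano and Wolf (2000) reconcile finite-sample validity with asymptotic efficiency for a mean on a known interval. In this paper a bound describes only the alternatives against which power is measured. No bound or moment condition is imposed under the null.

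Third, concealing a mean in a rarely observed value is the device of Bahadur and Savage (1956); see also Romano (2004). Chen, Kiesel and Woody (2026) show that a few dominant units can make studentized intervals undercover in experiments. We use the device where it limits power without eliminating it, and show that the resulting limit is attained. To our knowledge, neither the formula nor the threshold has appeared before.

Section 2 describes the design and the hypotheses. Section 3 gives an example, the main theorem, and its consequences. Section 4 constructs the test. Proofs are in the appendices.

## 2 Setup and Notation

Potential outcomes are fixed. Probabilities refer to the assignment and to any auxiliary randomization used by a test. We write $z_u=\Phi^{-1}(u)$.

### 2.1 Randomized saturation design

There are $K$ clusters, and cluster $j$ has $n_j$ units. Saturation labels $A_1,\dots,A_K$ are completely randomized with fixed counts. We compare two labels, called $1$ and $0$, which go to $K_1$ and $K_0$ clusters. Other labels may be present. Given the labels, a cluster with label $a\in\{0,1\}$ leaves a uniformly chosen set of $c_{ja}\ge1$ units untreated, independently across clusters, with $c_{j1}\ne c_{j0}$. Throughout,

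$$\min(K_0,K_1)\ge\rho K$$

for a fixed $\rho>0$. In asymptotic statements, cluster sizes and saturations may vary with $K$.

### 2.2 Potential outcomes

**Assumption 2.1 (Partial interference with known exposures).** For each unit and each label $a\in\{0,1\}$, the assignments of its cluster that leave it untreated are partitioned into known classes. The unit's untreated outcome depends on the assignment only through its cluster's label and the realized class.

We call a triple of unit, label and class a *cell*. A *schedule* gives each cell a real value. A cell is *observed* when its label and class are realized. The schedule also fixes the outcomes of treated units and of clusters with other labels, which no hypothesis restricts.

Let $q_{ja}$ be the smallest probability, given $A_j=a$, that a label-$a$ cell of cluster $j$ is observed. Define

$$q_a=\min_jq_{ja},\qquad \nu=\min(K_0q_0,\;K_1q_1).$$

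There are two leading cases.

- Under *homogeneous partial interference* (LSZ, Assumption 2.1), each unit has one class per label, and $q_{ja}=c_{ja}/n_j$.
- Under *unrestricted partial interference*, each assignment is its own class, and $q_{ja}=\binom{n_j}{c_{ja}}^{-1}$.

The next condition is used only for lower bounds.

**Assumption 2.2 (Common observation probability).** $q_{ja}=q_a$ for all $j$ and $a\in\{0,1\}$.

Let $W_j(a)$ be the mean outcome of the untreated units in cluster $j$ under label $a$. We take these variables to be independent of each other and of the labels, and we observe $W_j=W_j(A_j)$. Put

$$\mu_j(a)=\mathbb E\,W_j(a),\qquad \tau_j=\mu_j(1)-\mu_j(0),\qquad S_a^2=\frac1K\sum_j\mathbb E\{W_j(a)-\bar\mu(a)\}^2 .$$

Here $\bar\mu(a)$ and $\bar\tau$ denote averages over the $K$ clusters. Up to sign, $\tau_j$ is the group-average indirect effect of Hudgens and Halloran (2008).

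### 2.3 Null hypotheses and alternatives

The *cluster-average null* is

$$H_{\mathrm C}:\qquad \tau_j\le0\quad\text{for all }j.$$

We write $H_{\mathrm C}^=$ for the version with $\tau_j=0$ for all $j$. Under homogeneous partial interference, $H_{\mathrm C}$ is implied by the *individual null* that no unit has a positive spillover, which is the bounded null of LSZ with bound zero. In turn, $H_{\mathrm C}^=$ implies their weak null $\bar\tau=0$.

A test may use all the data and may be randomized. It has *level $\alpha$* if it rejects with probability at most $\alpha$ at every schedule in the null, for the given $K$.

Fix $R>0$ and $0<S\le R/2$. Let $\mathcal A(\Delta)$ contain the schedules with all cell values in $[0,R]$, with $S_0,S_1\le S$, and with $\bar\tau\ge\Delta$. The variance restriction is vacuous when $S=R/2$. Set

$$\sigma_K=S\Big(\frac1{K_1}+\frac1{K_0}\Big)^{1/2},\qquad \lambda_K=\frac{R}{\nu\sigma_K}.$$

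Fix $0<\alpha<1/2\le\beta<1$. The *minimum detectable effect* $\Delta_K$ is the infimum of the $\Delta>0$ for which some level-$\alpha$ test of $H_{\mathrm C}$ has power at least $\beta$ throughout $\mathcal A(\Delta)$. A conventional power calculation gives $\sigma_K(z_\beta-z_\alpha)$.

## 3 The Minimum Detectable Effect

### 3.1 A motivating example

Take clusters of three units under homogeneous partial interference. Half receive saturation $0$ and half receive $2/3$. In five clusters, the untreated outcomes are $(-1,-1,-1)$ at saturation $0$ and $(1,1,-5)$ at saturation $2/3$. All other outcomes are zero, so $H_{\mathrm C}^=$ holds.

Each value $-5$ is observed with probability $1/6$. As $K\to\infty$, the probability that none is observed tends to $(5/6)^5$. On that event, the focal difference in means of LSZ takes the largest value in its permutation distribution. Only permutations that preserve the five labels attain this value, so the $p$-value tends to $1/32$. A nominal 5% test therefore has limiting rejection probability at least $(5/6)^5\approx0.40$. The guarantee for the individual null does not carry over, however many clusters there are.

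The same construction constrains every test. Roughly, $m$ such clusters create an apparent effect $mR/K$ and hide their extreme values with probability $e^{-m\nu/K}$. A valid test can then reject with probability at most $u=\alpha e^{m\nu/K}$ at that apparent effect. Raising its power from $u$ to $\beta$ requires a further effect of $\sigma_K(z_\beta-z_u)$. The main theorem says that maximizing over $u$ gives the exact answer.

### 3.2 The sharp bound

Define

$$d(\lambda)=\max_{\alpha\le u\le\beta}\{\lambda\log(u/\alpha)+z_\beta-z_u\},\qquad M(u)=\frac{u}{\varphi(z_u)}.$$

**Theorem 3.1 (Minimum detectable effect).** *Suppose Assumptions 2.1 and 2.2 hold and $\nu\to\infty$. Then*

$$\Delta_K=\{1+o(1)\}\,\sigma_K\,d(\lambda_K).$$

*The same holds if tests need have level $\alpha$ only under $H_{\mathrm C}^=$.*

**Corollary 3.1 (The threshold).** *Under the conditions of Theorem 3.1:*

*(a) $\Delta_K/\{\sigma_K(z_\beta-z_\alpha)\}\to1$ if and only if $\limsup\lambda_K\le M(\alpha)$.*

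*(b) If $\liminf\lambda_K\ge M(\beta)$, then $\Delta_K=\{1+o(1)\}R\log(\beta/\alpha)/\nu$.*

For $\alpha=0.05$ and $\beta=0.8$, the two thresholds are $M(\alpha)\approx0.485$ and $M(\beta)\approx2.86$. The table shows the cost at these values of $\alpha$ and $\beta$.

| $\lambda$ | $\le M(\alpha)$ | $1$ | $2$ | $3$ |
|---|---|---|---|---|
| $d(\lambda)$ | 2.49 | 3.18 | 5.60 | 8.32 |
| Ratio to the conventional value | 1 | 1.28 | 2.25 | 3.35 |

Two simpler results complete the picture. The first shows that the cost is specific to the cluster-average null. The second covers small $\nu$.

**Proposition 3.1 (Benchmark for the individual null).** *Suppose homogeneous partial interference holds, $S=R/2$, and $K\to\infty$. The minimum detectable effect for level-$\alpha$ tests of the individual null is $\{1+o(1)\}\sigma_K(z_\beta-z_\alpha)$, whatever the behavior of $\nu$. The focal difference-in-means test of LSZ attains it.*

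**Proposition 3.2 (Finite-sample ceiling).** *Under Assumptions 2.1 and 2.2, a level-$\alpha$ test of $H_{\mathrm C}^=$ rejects with probability at most $\alpha+\nu$ at every schedule.*

**Remark 3.1 (The population average).** For the weak null, the Bahadur–Savage argument applies directly. Assume homogeneous partial interference and Assumption 2.2, and let label $a$ attain $\nu=K_aq_a$. Starting from any schedule, choose a cluster and then a unit uniformly, and alter its label-$a$ value so that $\bar\tau=0$. Whatever the assignment, the altered value is observed with probability $\nu/K\le1/2$. A level-$\alpha$ test of $\bar\tau=0$ thus has power at most $2\alpha$ everywhere.

### 3.3 The role of homogeneous partial interference

Suppose $K_0=K_1=K/2$, label $0$ is pure control, and $S=R/2$. Then $\lambda_K=2/(q_1\sqrt K)$. Under the conditions of Theorem 3.1, the conventional value is attainable at the 5% level exactly when

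$$\liminf q_1\sqrt K\ \ge\ 2/M(0.05)\approx4.13 .$$

Under homogeneous partial interference, $q_1$ is the untreated share. The condition then holds at every fixed saturation below one, and fails only when the untreated share is of order $K^{-1/2}$ or smaller. Without homogeneity it is much more restrictive.

**Corollary 3.2 (Unrestricted partial interference).** *Compare saturations $0$ and $1/2$ under unrestricted partial interference. Let the clusters have a common even size $n$, with $K\to\infty$ and $n/\log_2K\to x$.*

*(a) If $x<1/2$, then $\Delta_K=\{1+o(1)\}\sigma_K(z_\beta-z_\alpha)$.*

*(b) If $1/2<x<1$, then $\Delta_K=K^{x-1+o(1)}$.*

*(c) If $x>1$, level-$\alpha$ tests of $H_{\mathrm C}^=$ have power at most $\alpha+o(1)$ at every schedule.*

**Remark 3.2 (Scope).** The lower bounds use null schedules with values outside $[0,R]$. They do not apply when outcomes are known to lie in that interval, as for the binary outcomes in the application of LSZ. Theorem 3.1 is also a worst-case statement, and particular alternatives can be easier to detect.

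## 4 A Test That Attains the Bound

### 4.1 Test statistic and critical value

Let $\bar W(a)$ be the average of $W_j$ over the clusters with label $a$, and define

$$\hat\tau=\bar W(1)-\bar W(0),\qquad \hat\sigma^2=\sum_{a=0}^1\frac1{K_a^2}\sum_{j:A_j=a}\{W_j-\bar W(a)\}^2 .$$

Let $\hat R$ be the range of the observed unit-level untreated outcomes, pooled over the two arms. The critical value is given by

$$g_\alpha(\lambda)=\sup_{\alpha\le u<1}\{\lambda\log(u/\alpha)-z_u\}.$$

The term with $u=\alpha e^{m\nu/K}$ tests, at level $u$, whether the effect exceeds what $m$ clusters could produce within the observed range. For $\lambda\le M(\alpha)$, $g_\alpha(\lambda)$ equals the usual normal cutoff $z_{1-\alpha}$.

**Procedure 4.1 (Range-adjusted studentized test).** Fix a nominal level $\alpha$, a number $\eta\in[\nu^{-1/2},1]$, and a floor $\sigma_0\ge0$.

1. Set $\tilde\sigma=\max(\hat\sigma,\sigma_0)$ and $\tilde\tau=\hat\tau+(\tilde\sigma^2-\hat\sigma^2)^{1/2}\xi$, where $\xi$ is an independent standard normal variable.
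2. Do not reject unless $\hat R<\eta\sqrt{K\nu}\,\tilde\sigma$.
3. If that condition holds, reject when $\tilde\tau/\tilde\sigma>g_\alpha\big(\hat R/(\nu\tilde\sigma)\big)$.

With $\sigma_0=0$ the test is nonrandomized and invariant to the location and scale of the outcomes. A positive floor gives uniform power over $\mathcal A(\Delta)$, which contains schedules with almost no variation.

### 4.2 Validity and power

**Theorem 4.1 (Size bound for unrestricted outcomes).** *Suppose Assumption 2.1 holds, and let $\alpha_0\in(0,1)$. There is a constant $C$, depending only on $\rho$ and $\alpha_0$, such that Procedure 4.1 at any nominal level $\alpha\in[\alpha_0,1)$ rejects with probability at most $\alpha+C\eta^{1/4}$ at every schedule satisfying $H_{\mathrm C}$.*

The *corrected test* of level $\alpha$ takes $\eta=\nu^{-1/4}$ and $\alpha_0=\alpha/2$, and runs the procedure at nominal level $\alpha-C\eta^{1/4}$. It never rejects if $\nu<1$ or if this nominal level is below $\alpha/2$. By Theorem 4.1, it has level $\alpha$ for every $K$.

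The upper bound in Theorem 3.1 uses the corrected test with $\sigma_0=\sigma_K$. When $\lambda_K$ is large, the test is run at a higher level and a rejection is retained with a probability below one. For moderate $\lambda_K$ and nondegenerate outcomes, neither randomization nor knowledge of $R$ and $S$ is needed.

**Proposition 4.1 (Adaptation).** *Suppose Assumption 2.1 holds and $\nu\to\infty$. Consider schedules with cell values in an interval of length $R$, and put $v_K^2=S_1^2/K_1+S_0^2/K_0$. Suppose $\liminf\sqrt K\,v_K>0$ and $\limsup R/(\nu v_K)\le M(\beta)$. If*

$$\bar\tau\ge(1+\delta)\,v_K\,d\big(R/(\nu v_K)\big)$$

*for a fixed $\delta>0$, the corrected test with $\sigma_0=0$ has power above $\beta$ for all large $K$.*

**Remark 4.1 (The correction).** We have not computed $C$, and the correction is far too conservative for experiments with a few dozen clusters. Its purpose is to show that Theorem 3.1 is sharp among tests that are valid in finite samples. The uncorrected procedure with $\eta=\nu^{-1/4}$ is fully explicit. Its size is at most $\alpha+o(1)$ as $\nu\to\infty$, uniformly over all real-valued schedules in $H_{\mathrm C}$.

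## Appendix A. Auxiliary Results

In Appendices A and B, $C$ denotes a constant that depends only on $\rho$ and $\alpha_0$ and may change between occurrences.

### A.1 Unobserved cells

**Lemma A.1.** *Mark one cell in each of $m$ distinct clusters. The probability that no marked cell is observed is at most $e^{-m\nu/K}+C/\nu$.*

*Proof.* Assume $m\ge1$. Put $m'=\min(m,\lceil\rho K/2\rceil)$, $t=m'\nu/K$ and $x=(m'-1)/(\rho K)$, so that $x\le\min\{1/2,\,t/(\rho\nu)\}$. Reveal the assignments of $m'$ of the clusters one at a time. Given the past, a marked cell with label $a$ is observed with probability at least

$$q_a(K_a-m'+1)/K\ge(\nu/K)(1-x).$$

The probability in question is therefore at most $e^{-t(1-x)}$. If $m'<m$, this is at most $e^{-\rho\nu/4}\le C/\nu$. If $m'=m$, it exceeds $e^{-t}$ by at most $txe^{-t/2}\le t^2e^{-t/2}/(\rho\nu)\le C/\nu$. ∎

### A.2 Experiments with bounded outcomes

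We use Theorem 1.1 of Chen and Fang (2015). Let $(X_{ij})$ be a $K\times K$ array of independent variables with finite third moments, $K\ge2$, whose means have zero row and column sums. For an independent uniform permutation $\pi$, the sum $\sum_iX_{i\pi(i)}$ has variance

$$w^2=\frac1K\sum_{i,j}\operatorname{Var}X_{ij}+\frac1{K-1}\sum_{i,j}(\mathbb EX_{ij})^2 .$$

If $w>0$, the distribution function of the sum divided by $w$ differs from $\Phi$ by at most $451\sum_{i,j}\mathbb E|X_{ij}|^3/(Kw^3)$.

**Lemma A.2.** *Let the $W_j(a)$ be any independent variables, independent of the labels, with $|W_j(a)|\le r$. Put $v^2=S_1^2/K_1+S_0^2/K_0$ and $w^2=\operatorname{Var}\hat\tau$. Then $w\le v(1+1/K)$, and on an extended probability space there is a standard normal $Z$ such that:*

*(a) $\mathbb E|\hat\sigma-v|\le Cr/K$;*

*(b) $\mathbb E|\hat\tau-\bar\tau-wZ|\le C\sqrt{vr/K}$;*

*(c) if $\tau_j\le0$ for all $j$, then $\mathbb E(\hat\tau-vZ)_+\le C\{\sqrt{vr/K}+r/K\}$.*

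*Proof.* Let $V_a$ and $V_\tau$ be the variances of $\mu_j(a)$ and $\tau_j$ across clusters, with divisor $K-1$. Conditioning on the labels and applying Neyman's variance formula gives

$$w^2=\sum_a\frac{V_a+K^{-1}\sum_j\operatorname{Var}W_j(a)}{K_a}-\frac{V_\tau}K .$$

Hence

$$v^2\le w^2+V_\tau/K\le v^2K/(K-1),\tag{A.1}$$

which implies $w\le v(1+1/K)$.

(a) Let $T_a=\sum_{j:A_j=a}\{W_j-\bar\mu(a)\}^2$, so that $\mathbb ET_a=K_aS_a^2$. The squares lie in $[0,4r^2]$, and the indicators of $A_j=a$ are negatively correlated. Thus $\operatorname{Var}T_a\le4r^2\,\mathbb ET_a$ and $\mathbb E|\sqrt{T_a}-\sqrt{K_a}S_a|\le2r$.

Centering at $\bar W(a)$ instead of $\bar\mu(a)$ changes $\sqrt{T_a}$ by at most $\sqrt{K_a}\,|\bar W(a)-\bar\mu(a)|$. The mean of this quantity is at most $S_a\le r$. The triangle inequality in $\mathbb R^2$ gives $\mathbb E|\hat\sigma-v|\le3r/K_1+3r/K_0$.

(b) We may assume $w>0$. Form an array with $K_1$ rows of independent copies of $(W_j(1)/K_1)_j$, with $K_0$ rows of independent copies of $(-W_j(0)/K_0)_j$, and with zeros elsewhere. After double centering of the means, its entries are bounded by $4r/(\rho K)$, and its permutation sum has the law of $\hat\tau-\bar\tau$.

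Since $\sum_{i,j}\mathbb EX_{ij}^2\le Kw^2$, the distribution function $F$ of $(\hat\tau-\bar\tau)/w$ is within $\kappa=Cr/(Kw)$ of $\Phi$. Chebyshev's inequality also gives $|F(x)-\Phi(x)|\le x^{-2}$, so $\int|F-\Phi|\le4\sqrt\kappa$. The quantile coupling yields (b), because $w\le2v$.

(c) Here $-2r\le\tau_j\le0$, so $V_\tau\le4r|\bar\tau|$. By (A.1), $|w-v|\le Cr/K+2\sqrt{r|\bar\tau|/K}$. Using $\bar\tau\le0$ and $2\sqrt{xy}\le x+y$, we get

$$\bar\tau+(w-v)Z\le Cr|Z|/K+rZ^2/K .$$

Combining this with (b) proves (c). ∎

### A.3 The functions $d$ and $g$

The identity $\Phi(z)/\varphi(z)=\int_0^\infty e^{zx-x^2/2}\,dx$ shows that $M$ increases continuously from $0$ to $\infty$. Moreover,

$$\frac{\partial}{\partial u}(\lambda\log u-z_u)=\frac{\lambda-M(u)}u.\tag{A.2}$$

The maximizer in $d(\lambda)$ or $g_\alpha(\lambda)$ is therefore the point of the relevant interval closest to $M^{-1}(\lambda)$, with $M^{-1}(0)=0$.

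Both functions are nondecreasing and Lipschitz in $\lambda$. Evaluating $d$ at $u=\alpha$ and $u=\beta$ gives

$$d(\lambda)\ge\max\{z_\beta-z_\alpha,\ \lambda\log(\beta/\alpha)\}.\tag{A.3}$$

For $\alpha''<\alpha'$, replacing $u$ by $\max(u,\alpha')$ gives

$$g_{\alpha''}(\lambda)\le g_{\alpha'}(\lambda)+\lambda\log(\alpha'/\alpha'')+z_{\alpha'}-z_{\alpha''}.\tag{A.4}$$

## Appendix B. Proof of Theorem 4.1

Fix a schedule satisfying $H_{\mathrm C}$ and put $\epsilon=\eta^{1/4}$, so that $1/\nu\le\eta^2\le\epsilon$. We may assume that $\eta$ is below any given constant depending on $\rho$ and $\alpha_0$, since otherwise the claim follows by enlarging $C$.

Let $G$ be the event $\hat R<\eta\sqrt{K\nu}\,\tilde\sigma$. Rejection requires $G$, so we may assume $\mathbb P(G)>\epsilon$.

*Step 1: a nonrandom set of exceptional clusters.* Choose one cell in each cluster, and translate all cell values so that zero is a median of the chosen ones. Neither the null nor the test changes. By Lemma A.1, except with probability $C/\nu$, some observed cell is nonnegative and some observed cell is nonpositive.

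Since $\hat R$ takes finitely many values, there is a largest $r\ge0$ with $\mathbb P(G,\hat R\ge r)>\epsilon$. It satisfies $\mathbb P(G,\hat R>r)\le\epsilon$.

Call a cluster *exceptional* if it has a cell of absolute value above $r$, and mark one such cell in each. Let $m$ be the number of exceptional clusters, let $t=m\nu/K$, and let $N$ be the event that no marked cell is observed. If the observed values lie on both sides of zero and a marked cell is observed, then $\hat R>r$. With Lemma A.1 this gives

$$\mathbb P(G\setminus N)\le C\epsilon,\qquad \mathbb P(N)\le e^{-t}+C\epsilon.\tag{B.1}$$

If $e^{-t}\le\alpha$, the theorem follows. From now on $u=\alpha e^t<1$, so

$$m\le CK/\nu\le C\eta^2K.\tag{B.2}$$

*Step 2: the remaining experiment.* Let $\mathcal F$ be generated by the labels and second-stage assignments of the exceptional clusters. Then $N\in\mathcal F$. Let $m_a$ count the exceptional clusters with label $a$.

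Given $\mathcal F$, the other clusters form a completely randomized experiment with arm sizes $K_a-m_a\ge\rho K/2$. Its outcomes are bounded by $r$, and it satisfies $H_{\mathrm C}$ because that null holds cluster by cluster. Lemma A.2 therefore applies to it conditionally. We mark its quantities with primes.

The variances $S_a'^2$ are nonrandom. Define the constants

$$v^2=S_1'^2/K_1+S_0'^2/K_0,\qquad \bar v=\max(v,\sigma_0).$$

By (B.2), $v\le v'\le(1+C\eta^2)v$.

Restoring the exceptional clusters raises each arm's sum of squared deviations by an amount between $0$ and $m\hat R^2$. Hence $\hat\sigma'\le(1+C\eta^2)\hat\sigma$ and $\hat\sigma\le\hat\sigma'+C\sqrt m\,\hat R/K$. Since $\sqrt m/K\le C/\sqrt{K\nu}$, on $G$ we have

$$|\hat\sigma-\hat\sigma'|\le C\eta\tilde\sigma,\qquad \tilde\sigma\le2\max(\hat\sigma',\sigma_0).\tag{B.3}$$

Put $f=m/K$ and $f_a=m_a/K_a$. Let $B_a$ be the average of $W_j$ over the exceptional clusters with label $a$, with $B_a=\bar W'(a)$ if there are none. Then

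$$\bar W(a)=(1-f)\bar W'(a)+fB_a+(f_a-f)\{B_a-\bar W'(a)\}.$$

All these averages lie within the observed range, so

$$\hat\tau\le(1-f)\hat\tau'+f\hat R+\hat R\sum_a|f_a-f|.\tag{B.4}$$

The count $m_a$ is hypergeometric with mean $fK_a$ and variance at most $m$. Thus $\mathbb E|f_a-f|\le C/\sqrt{K\nu}$.

*Step 3: bounding $r$.* Lemma A.2(a) gives $\mathbb E|\hat\sigma'-v|\le\zeta$, where $\zeta=C(r/K+\eta^2v)$. The event $|\hat\sigma'-v|>\zeta/\epsilon$ has probability at most $\epsilon$, so it fails at some realization in $G\cap\{\hat R\ge r\}$. At that realization, (B.3) and $\nu\le K$ give

$$r/K<\eta\tilde\sigma\le2\eta(\bar v+\zeta/\epsilon)\le C\eta\bar v+C\epsilon^3r/K .$$

The two ends are nonrandom. For small $\eta$ it follows that $\bar v>0$ and $r/K\le C\eta\bar v$.

*Step 4: the normal comparison.* Lemma A.2 now supplies a variable $Z$, standard normal given $\mathcal F$ and independent of $\xi$, such that

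$$\mathbb E|\hat\sigma'-v|\le C\epsilon^4\bar v,\qquad \mathbb E\{(1-f)\hat\tau'-vZ\}_+\le C\epsilon^2\bar v .$$

The second bound also uses $|(1-f)v'-v|\le C\eta^2v$. By Markov's inequality, the following all hold outside an event of probability $C\epsilon$:

$$|\hat\sigma'-v|\le\epsilon^3\bar v,\quad (1-f)\hat\tau'\le vZ+\epsilon\bar v,\quad \sum_a|f_a-f|\le\frac1{\epsilon\sqrt{K\nu}},\quad |\xi|\le\epsilon^{-1/2}.$$

Suppose they hold and $G$ occurs. By (B.3), both $|\hat\sigma-v|$ and $|\tilde\sigma-\bar v|$ are at most $C\epsilon^3\bar v$. The coefficient of $\xi$ in $\tilde\tau$ is then within $C\epsilon^{3/2}\bar v$ of $(\bar v^2-v^2)^{1/2}$. The last term of (B.4) is at most $\eta\tilde\sigma/\epsilon\le C\epsilon^3\bar v$. Therefore

$$\tilde\tau-f\hat R\le\bar v\,(Z^*+C\epsilon),\qquad Z^*=\frac{vZ+(\bar v^2-v^2)^{1/2}\xi}{\bar v}.$$

The variable $Z^*$ is standard normal and independent of $\mathcal F$.

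Taking $u=\alpha e^t$ in the definition of $g_\alpha$ shows that rejection implies $\tilde\tau>f\hat R-\tilde\sigma z_u$. On the event under consideration, it thus implies

$$-Z^*<z_u+C\epsilon(1+|z_u|).$$

For small $\epsilon$ this has probability at most $u+C\epsilon$, uniformly in $u$, because $(1+|z|)\varphi(z)$ is bounded. By (B.1) and the independence of $Z^*$ and $N$,

$$\mathbb P(\text{reject})\le(e^{-t}+C\epsilon)(\alpha e^t+C\epsilon)+C\epsilon\le\alpha+C\epsilon.\qquad∎$$

## Appendix C. Proof of Theorem 3.1

Write $\Delta_K^*=\sigma_Kd(\lambda_K)$. By (A.3), $\Delta_K^*$ has the same order as $\sigma_K+R/\nu$. In particular, $\Delta_K^*\to0$ and $K\Delta_K^*\to\infty$. We prove the lower bound for $H_{\mathrm C}^=$ and the upper bound for $H_{\mathrm C}$, which covers both statements.

### C.1 Lower bound

Rescale so that $R=1$. Fix $\gamma\in(0,4S^2)$, and put

$$\sigma_\gamma=\frac{\sqrt\gamma}{2S}\,\sigma_K,\qquad \omega_1=\frac{K_0}{K_0+K_1},\qquad \omega_0=1-\omega_1 .$$

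A cluster has *type* $(y_1,y_0)$ if all its label-$a$ cells equal $y_a$ and its other outcomes are zero. For small $\theta\ge0$, let $\Pi_\theta$ draw the types independently as follows.

| Type | $(\frac12,\frac12)$ | $(1,1)$ | $(0,0)$ | $(1,0)$ |
|---|---|---|---|---|
| Probability | $1-\gamma$ | $\gamma/2-\omega_0\theta$ | $\gamma/2-\omega_1\theta$ | $\theta$ |

A cluster with label $a$ shows the value $a$ with probability $\gamma/2+\omega_a\theta$, and the value $1-a$ with probability $\gamma/2-\omega_a\theta$. Let $Q_\theta$ be the resulting law of the data. Let $\psi_K$ be level-$\alpha$ tests of $H_{\mathrm C}^=$, and put $\pi_K(\theta)=\mathbb E_{Q_\theta}\psi_K$.

*Step 1: hiding an effect.* Fix $t\ge0$ with $\alpha e^t<1$, and let $\theta_0=t/\nu$. We claim that

$$\limsup\pi_K(\theta_0)\le\alpha e^t.\tag{C.1}$$

Let label $a$ attain $\nu=K_aq_a$. By Assumption 2.2, we can mark in every cluster a label-$a$ cell that is observed with conditional probability $q_a$. Draw a schedule from $\Pi_{\theta_0}$. In each cluster of type $(1,0)$, replace the marked value by the number that makes $\tau_j=0$. This is possible because the cell has positive weight in $\mu_j(a)$.

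The altered schedule satisfies $H_{\mathrm C}^=$. On the event $N$ that no altered cell is observed, it produces the same data as the original schedule. Hence $\mathbb E(\psi_K\mathbf 1_N)\le\alpha$, with $\psi_K$ evaluated on the original data.

Put $p=\gamma/2+\omega_a\theta_0$. In the original data, let $T$ count the label-$a$ clusters that show the value $a$ and whose marked cell is observed. Given these data, each such cluster independently has type $(1,0)$ with probability $\theta_0/p$. Therefore

$$\mathbb E_{Q_{\theta_0}}\{\psi_K\,(1-\theta_0/p)^T\}\le\alpha .$$

The count $T$ is binomial with parameters $K_a$ and $q_ap$. So $T\theta_0/p$ has mean $t$ and variance at most $t\theta_0/p\to0$. The bounded factor $(1-\theta_0/p)^T$ thus converges to $e^{-t}$ in probability, which proves (C.1).

*Step 2: a further local shift.* Fix $h\ge0$ and let $\theta_1=\theta_0+h\sigma_\gamma$. Given the assignment, $dQ_{\theta_1}/dQ_{\theta_0}$ is a product of independent factors $1+\ell_j$. Under $Q_{\theta_0}$ they satisfy $\mathbb E\ell_j=0$, $\max_j|\ell_j|=O(K^{-1/2})$, and

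$$\sum_j\mathbb E\ell_j^2=h^2\sigma_\gamma^2\,(K_1\omega_1^2+K_0\omega_0^2)\{4/\gamma+o(1)\}\to h^2 .$$

By a Taylor expansion and Lindeberg's theorem, the log likelihood ratio converges in law to $N(-h^2/2,h^2)$. The Neyman–Pearson lemma, Le Cam's third lemma and (C.1) give

$$\limsup\pi_K(\theta_1)\le\Phi(z_{\alpha e^t}+h).\tag{C.2}$$

*Step 3: choosing $t$ and $h$.* Suppose $\Delta_K<(1-\delta)\Delta_K^*$ along a subsequence, for some $\delta\in(0,1)$. Choose $\psi_K$ with power at least $\beta$ on $\mathcal A((1-\delta)\Delta_K^*)$. Pass to a further subsequence on which the maximizer in $d(\lambda_K)$ converges to some $u\in[\alpha,\beta]$. Then

$$\Delta_K^*=\{1+o(1)\}\{\nu^{-1}\log(u/\alpha)+\sigma_K(z_\beta-z_u)\}.$$

Choose $\kappa<1$ and $\gamma<4S^2$ with $\kappa\sqrt\gamma/(2S)>1-\delta$. Set $t=\kappa\log(u/\alpha)$ and $h=\kappa(z_\beta-z_u)$. At least one of $u>\alpha$ and $u<\beta$ holds, so the right side of (C.2) is strictly below $\beta$.

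On the other hand, $\liminf\theta_1/\Delta_K^*>1-\delta$. Under $\Pi_{\theta_1}$, the variable $K\bar\tau$ is binomial with mean $K\theta_1\to\infty$, so $\bar\tau/\theta_1\to1$ in probability. Also $S_a^2\to\gamma/4<S^2$ in probability. The schedule therefore lies in $\mathcal A((1-\delta)\Delta_K^*)$ with probability tending to one. This gives $\liminf\pi_K(\theta_1)\ge\beta$, a contradiction. ∎

### C.2 Upper bound

Fix $\delta>0$. It suffices to prove $\Delta_K\le(1+\delta)\Delta_K^*$ for large $K$ along any subsequence on which $\lambda_K\to\lambda\in[0,\infty]$.

*Step 1: the level.* We choose $b\in[\beta,1)$, with $\alpha'=\alpha b/\beta$, so that

$$g_{\alpha'}(\lambda_K)+z_b\le\{1+\delta/2+o(1)\}\,d(\lambda_K).\tag{C.3}$$

- If $\lambda\le M(\beta)$, take $b=\beta$. By (A.2), $g_\alpha(\lambda)+z_\beta=d(\lambda)$.
- If $M(\beta)<\lambda<\infty$, take $b=M^{-1}(\lambda)$. The supremum in $g_{\alpha'}(\lambda)$ is attained at $b$, so $g_{\alpha'}(\lambda)+z_b=\lambda\log(\beta/\alpha)=d(\lambda)$.
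- If $\lambda=\infty$, take $b$ with $\log(1/b)\le(\delta/2)\log(\beta/\alpha)$. The left side of (C.3) is then at most $(1+\delta/2)\lambda_K\log(\beta/\alpha)+O(1)$.

Continuity gives (C.3) in the first two cases, and (A.3) gives it in the third.

Run the corrected test of level $\alpha'$ with $\sigma_0=\sigma_K$, and retain a rejection with probability $\beta/b$. The resulting test has level $\alpha$ under $H_{\mathrm C}$. It remains to show that the corrected test eventually has power at least $b$ on $\mathcal A((1+\delta)\Delta_K^*)$.

*Step 2: the power.* All remainders below are uniform over this class, on which $\hat R\le R$ and $v\le\sigma_K$ in the notation of Lemma A.2. Step 2 of the procedure is passed for large $K$, because $\eta\sqrt{K\nu}\,\tilde\sigma\ge2S\nu^{1/4}$.

By Lemma A.2(a), $\hat\sigma=v+o_p(\sigma_K)$ and $\sigma_K\le\tilde\sigma=\sigma_K\{1+o_p(1)\}$. Monotonicity of $g$, (A.4) and (C.3) show that the critical value for $\tilde\tau$ is at most

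$$(1+\delta/2)\Delta_K^*-\sigma_Kz_b+o_p(\Delta_K^*).$$

By Lemma A.2(b),

$$\tilde\tau=\bar\tau+wZ+(\sigma_K^2-v^2)^{1/2}\xi+o_p(\sigma_K).$$

The normal part has standard deviation at most $\sigma_K\{1+o(1)\}$. Since $\bar\tau\ge(1+\delta)\Delta_K^*$, $z_b\ge0$ and $\Delta_K^*\ge\sigma_K(z_\beta-z_\alpha)$, the power has lower limit at least

$$\Phi\{z_b+\delta(z_\beta-z_\alpha)/3\}>b.\qquad∎$$

## Appendix D. Remaining Proofs

**Proof of Corollary 3.1.** By (A.2), $d(\lambda)=z_\beta-z_\alpha$ for $\lambda\le M(\alpha)$, and $d(\lambda)=\lambda\log(\beta/\alpha)$ for $\lambda\ge M(\beta)$. For $\lambda>M(\alpha)$ the unique maximizer exceeds $\alpha$, so $d(\lambda)>z_\beta-z_\alpha$. Both claims follow from Theorem 3.1, since $d$ is continuous and nondecreasing. ∎

**Proof of Proposition 3.1.** Every schedule drawn from $\Pi_0$ satisfies the individual null. Hence (C.1) holds with $t=0$, with no condition on $\nu$. Steps 2 and 3 of Appendix C.1, with $u=\alpha$ and $\sigma_K(z_\beta-z_\alpha)$ in place of $\Delta_K^*$, give the lower bound.

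For the upper bound, the test of LSZ samples a prespecified number of untreated units uniformly from each contrasted cluster, the same number under either label. It then permutes the labels and compares differences in the focal means. Their Theorem 3.1(b) states that this test has level $\alpha$ under the individual null.

Apply Lemma A.2(b) to the $K_0+K_1$ observed focal means, held fixed. They lie in $[0,R]$, so $v\le\sigma_K$. For fixed $\delta>0$ and large $K$, the $p$-value is therefore at most $\alpha$ whenever the statistic exceeds $\sigma_K(z_{1-\alpha}+\delta)$.

Next apply the lemma to the random focal means, which have expectations $\mu_j(a)$ and again satisfy $v\le\sigma_K$. If $\bar\tau\ge\sigma_K(z_{1-\alpha}+z_\beta+2\delta)$, the statistic exceeds that threshold with probability above $\beta$ for large $K$, uniformly over the class. ∎

**Proof of Proposition 3.2.** Let label $a$ attain $\nu=K_aq_a$. In each cluster, alter a label-$a$ cell of conditional probability $q_a$ so that $\tau_j=0$. The new schedule satisfies $H_{\mathrm C}^=$. By the union bound, the two schedules produce different data with probability at most $K_aq_a=\nu$. ∎

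**Proof of Corollary 3.2.** Here $q_0=1$ and $q_1=\binom n{n/2}^{-1}=K^{-x+o(1)}$. Thus $\nu=K^{1-x+o(1)}$ and $\lambda_K=K^{x-1/2+o(1)}$. Parts (a) and (b) follow from Corollary 3.1, and part (c) from Proposition 3.2. ∎

**Proof of Proposition 4.1.** Translate the outcomes into $[0,R]$, and pass to a subsequence on which $R/(\nu v_K)\to\lambda\le M(\beta)$. By Lemma A.2(a), $\hat\sigma/v_K\to1$ in probability. Step 2 of the procedure is therefore passed with probability tending to one.

By (A.2), (A.4) and the continuity of $g_\alpha$, the critical value for $\hat\tau$ is at most $v_K\{d(\lambda)-z_\beta+o_p(1)\}$. Lemma A.2(b), $w\le v_K(1+1/K)$ and $z_\beta\ge0$ show that the power has lower limit at least $\Phi\{z_\beta+\delta d(\lambda)/2\}>\beta$. ∎
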